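# The Computational Complexity of Frege's Election System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1918 Gottlob Frege proposed an election system in which unused votes are carried over to the next election. Harrenstein, Lackner and Lackner formalised it and derived an apportionment method from a modified version. We ask whether the outcome of $t$ rounds can be found without going through them. We assume a fixed electorate with arbitrarily many candidates, and give the vote counts and $t$ in binary. For both the original and the modified method, deciding whether a candidate wins at least once is NP-complete. Deciding whether a candidate wins at least twice is complete for parallel access to NP, and verifying an announced allocation is DP-complete. These problems are fixed-parameter tractable in the number of candidates. The algorithms rest on a structural result. Among all ways of enlarging a house in stages by largest remainders, without withdrawing seats, Frege's apportionment is the least proportional, and it can be reproduced with at most as many stages as there are parties.

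## 1 Introduction

In 1876 the logician Charles Dodgson proposed a voting rule whose winners later turned out to be very hard to compute. Some forty years afterwards, Frege (2000) drafted a voting law that requires only bookkeeping. Each candidate has an account to which his votes are added at every election. The candidate with the largest balance is elected and pays the average balance, rounded down.

Harrenstein, Lackner and Lackner (2022) proved that this system is proportional in the long run for a fixed electorate. They also introduced a modified version with a constant cost of winning. Running it for $t$ rounds distributes $t$ seats among parties, which they call *Frege's apportionment method*.

### 1.1 Can rounds be skipped?

The largest remainder method computes an apportionment directly from the votes and the house size. The customary divisor methods are often described seat by seat, but they too can be evaluated without passing through all smaller houses (see Reitzig and Wild, 2015). We ask whether Frege's method has such a shortcut.

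There is reason to expect one, since each party's number of seats stays close to its quota. On the other hand, every round depends on the previous one. When $t$ is written in binary, direct simulation gives only a polynomial-space algorithm.

### 1.2 Contributions of this paper

We determine the exact complexity of four questions. The results hold for both of Frege's methods, for a fixed electorate, with binary input and with the number $m$ of candidates unrestricted (Theorems 2 and 4).

| Question about the first $t$ rounds | Complete for |
|---|---|
| Does candidate $j$ win at least once? | NP |
| Is a given vector the resulting allocation? | DP |
| Does candidate $j$ win at least $k$ times (even for $k=2$)? | $\Theta_2^p$ |
| Who wins round $t$? | $\mathrm{FP}^{\mathrm{NP}[\log]}$ |

Thus there is no polynomial-time shortcut unless P = NP. There is one for every fixed number of candidates (Theorem 3).

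The main upper bounds come from a description of the outcome that avoids the round-by-round dynamics. It is the unique extremal outcome of at most $m$ successive applications of the largest remainder method (Theorem 1). All proofs of numbered statements are in the appendix.

### 1.3 Related work

The modified method is the greedy algorithm for the chairman assignment problem, whose deviation from quota was bounded by Coppersmith et al. (2011). Conze, Janson and Öberg (2026) show that this bound is sharp for fixed votes. They also study the attractor of the associated dynamical system and describe it in detail for three parties. We know of no earlier result on the complexity of computing the outcome.

The class $\Theta_2^p$ captures the winner problems of Dodgson's rule (Hemaspaandra, Hemaspaandra and Rothe, 1997) and Kemeny's rule (Hemaspaandra, Spakowski and Vogel, 2005). Those rules are defined by optimisation problems, and they are hard even when ballots are listed individually. Our hardness results need binary input; see Section 6.

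Some of our tools come from queueing and scheduling. Priorities that grow linearly at different rates go back to Kleinrock (1964). Encoding hard problems in periodic tasks through congruences is an idea used by Leung and Merrill (1980) and by Baruah, Rosier and Howell (1990). Eisenbrand and Rothvoß (2008) proved hardness of response-time computation for tasks that start together. In Frege's system there are no offsets, job lengths or separate priorities to choose, so everything has to be encoded in the vote counts.

## 2 Mathematical Formulation of the Problems

There are $m\ge2$ candidates, listed in a fixed tie-breaking order. Candidate $j$ receives $\pi_j\ge1$ votes in every round. Let $n=\sum_j\pi_j$ and $p_j=\pi_j/n$. We write $[A]$ for the indicator of a statement $A$.

The representative $\mathit{repr}(t)$ is the first candidate with maximal aggregate score $\sigma_j^t$, where
$$\sigma_j^1=\pi_j,\qquad \sigma_j^{t+1}=\sigma_j^t+\pi_j-\kappa_t\,[\mathit{repr}(t)=j].$$
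The cost of winning is $\kappa_t=\lfloor\frac1m\sum_j\sigma_j^t\rfloor$ in the *original method* and $\kappa_t=n$ in the *modified method*. Let $r_j(t)$ be the number of rounds up to $t$ that $j$ wins. We also call these victories *seats*.

Each of our problems receives the vote counts and $t$ in binary.

- **Representation:** given $j$, is $r_j(t)\ge1$?
- **Verification:** given a vector $a$, is $r(t)=a$?
- **Seats:** given $j$ and $k$, is $r_j(t)\ge k$?
- **Winner:** compute $\mathit{repr}(t)$.

The class DP consists of the intersections of a language in NP with a language in coNP. The class $\Theta_2^p$ consists of the problems decidable in polynomial time with logarithmically many NP queries, or equivalently with parallel access to NP. The functions computable in polynomial time with logarithmically many NP queries form $\mathrm{FP}^{\mathrm{NP}[\log]}$. For decision problems we use many-one reductions. For functions we use metric reductions, which make one call and allow polynomial-time processing before and after it.

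The following quantitative form of Lemma 1 of Harrenstein et al. lets us treat both methods together.

**Lemma 1.** *In the original method, the scores sum to at least $n$ in every round. There is a round $t_0\le m\ln(mn)+1$ from which on they sum to $mn$, so that the cost of winning is $n$.*

A *constant-cost process* has initial balances $b_j\in\frac1n\mathbb Z$. The score of $j$ in round $t$ is $b_j+tp_j-r_j(t-1)$, and the first candidate with maximal score wins. After dividing scores by $n$, the modified method is the case $b=0$. The original method is a constant-cost process from round $t_0$ on, and the earlier rounds can be simulated in polynomial time.

## 3 Frege's Method and the Largest Remainder Method

Fix a constant-cost process. For $k\ge0$, the pair $(j,k)$ is the *claim* of $j$ to a $(k+1)$st seat. Its value at time $t$ is
$$\operatorname{val}_t(j,k)=b_j+tp_j-k.$$
Let $\succ_t$ order the claims by value, with ties broken by the order of their owners. Round $t$ then awards the highest claim in $\succ_t$ that has not yet been awarded.

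A claim can only be overtaken by a claim of a stronger candidate. If $c$ belongs to $i$, $c'$ belongs to $j$, and $p_i\ge p_j$, then
$$c\succ_s c'\quad\Longrightarrow\quad c\succ_t c'\ \text{ for all }t\ge s.\tag{1}$$
We identify a seat vector $a$ with the set of claims $\{(j,k):k<a_j\}$.

**Definition 1.** A *timetable* for $t$ is a sequence of integers $0=\tau_0<\tau_1<\dots<\tau_\ell=t$. Its $\nu$th stage awards the $\tau_\nu-\tau_{\nu-1}$ highest remaining claims in the order $\succ_{\tau_\nu}$. The resulting seat vector is a *staged outcome* for $t$.

For $b=0$, the timetable with one stage is the largest remainder method. A general timetable enlarges the house several times and never withdraws a seat. The timetable $0,1,\dots,t$ is Frege's method.

**Example 1.** For votes $(79,7,6,3,2,1)$ and twenty seats, Harrenstein et al. report $(16,2,1,1,0,0)$ for largest remainders and $(16,1,1,1,1,0)$ for Frege's apportionment method. Two stages suffice to obtain the latter. With nineteen seats, largest remainders give $(15,1,1,1,1,0)$. At time twenty, the highest remaining claims of the parties have values $\frac1{98}(110,42,22,-38,-58,20)$, so the last seat goes to the first party.

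**Theorem 1.** *For every constant-cost process and every $t\ge1$ the following hold.*

1. *The vector $r(t)$ is the outcome of a timetable with at most $m$ stages.*
2. *Every staged outcome for $t$ is obtained from $r(t)$ by a possibly empty sequence of exchanges. Each exchange replaces an awarded claim by an unawarded claim that is higher in $\succ_t$.*
3. *For every staged outcome $a$ for $t$ and every convex $f:\mathbb R\to\mathbb R$,*
$$\sum_j f(b_j+tp_j-a_j)\le\sum_j f\bigl(b_j+tp_j-r_j(t)\bigr).$$

In particular, Frege's apportionment is at least as far from the quotas as any other staged outcome, in every $\ell_q$-norm. For a party's first seat, a single stage is enough.

**Proposition 1.** *Under the modified method, $r_j(t)\ge1$ if and only if the largest remainder method, with the same tie-breaking order, gives $j$ a seat for some house size $s\le t$.*

## 4 Algorithms for Frege's Methods

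Theorem 1 replaces the simulation by an optimisation problem. A short timetable can be guessed and checked. Moreover, only $m^2$ claims can take part in exchanges, so the objective needs only polynomially many values.

**Theorem 2.** *For both methods, Representation is in NP, Verification is in DP, Seats is in $\Theta_2^p$, and Winner is in $\mathrm{FP}^{\mathrm{NP}[\log]}$.*

A short timetable can also be found by integer programming in few variables.

**Theorem 3.** *For both methods, $r(t)$ and $\mathit{repr}(t)$ can be computed in time $2^{O(m^2\log m)}$ times a polynomial in the input length.*

## 5 Hardness of Frege's Methods

All four bounds of Theorem 2 are tight.

**Theorem 4.** *For both methods, with binary input and $m$ unrestricted:*

1. *Representation is NP-complete.*
2. *Verification is DP-complete.*
3. *Seats is $\Theta_2^p$-complete, even for $k=2$.*
4. *Winner is $\mathrm{FP}^{\mathrm{NP}[\log]}$-complete under metric reductions.*

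The reduction uses one dominant candidate and a group of candidates whose claims arrive almost periodically. Their periods involve one prime for each vertex of a graph, so that time runs through all sets of vertices. Occasionally none of these candidates has a pressing claim, and the round goes to a very weak candidate. The number of such rounds records the independence number of the graph.

Small perturbations of the vote counts make the arrivals drift, so that the electorate later encodes a second graph. At the start of this transition, the second claims of a slightly stronger group overtake the first claims of the weakest group. A member of the stronger group wins a second seat exactly if the second graph sets a new record.

## 6 Conclusions and Discussion

### The size of the numbers

Our reductions use exponentially many voters and rounds. They do not obstruct the use of Frege's methods for a parliament of ordinary size, where simulation takes $O(mt)$ arithmetic operations.

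The modified method is also easy when $n$ is small and $t$ is large. It satisfies upper quota (Harrenstein et al., Theorem 3), so $r(n)=\pi$ and the winners repeat with period $n$. Fitzsimmons and Hemaspaandra (2019) report finding no natural election problem that is polynomial when ballots are listed but hard when only their counts are given. Frege's apportionment method provides one, if the house size is written in binary in both cases.

### Ties

For the modified method, the hardness does not depend on tie-breaking. Number the candidates $1,\dots,m$ in tie-breaking order and replace $\pi_j$ by $A\pi_j+m+1-2j$, for an integer $A>2mt$. The score in round $s\le t$ becomes $A\sigma_j^s+s(m+1-2j)$. The first $t$ winners are unchanged, and no ties occur in these rounds.

### Outlook and research directions

Deciding whether a *given* candidate wins round $t$ is in $\Theta_2^p$, and our reduction shows that it is DP-hard. We have not determined its exact complexity. We also leave open whether the dependence on $m$ in Theorem 3 can be reduced to $2^{O(m)}$.

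## A Proofs of Sections 2 and 3

**Proof of Lemma 1.** Put $\delta_t=mn-\sum_j\sigma_j^t$. Then $\delta_1=(m-1)n$ and $\delta_{t+1}=\delta_t-\lceil\delta_t/m\rceil$. Hence the $\delta_t$ are non-increasing non-negative integers with $\delta_t\le mn(1-1/m)^t$. They vanish once $t>m\ln(mn)$. ∎

**Proof of Theorem 1.** *Part 1.* Suppose $\tau_{\nu-1}<t$ has been chosen. Consider the smallest vote share among the winners of rounds $\tau_{\nu-1}+1,\dots,t$. Let $\tau_\nu$ be the last of these rounds whose winner has that share, and let $c$ be the claim awarded in it.

Every claim awarded strictly between rounds $\tau_{\nu-1}$ and $\tau_\nu$ was above $c$ when it was awarded. Its owner is at least as strong as the owner of $c$, so by (1) it is still above $c$ at time $\tau_\nu$. Every claim unawarded after round $\tau_\nu$ is below $c$ at that time. By induction, stage $\nu$ therefore awards exactly the claims of rounds $\tau_{\nu-1}+1,\dots,\tau_\nu$. The owner of $c$ does not win again up to round $t$, so there are at most $m$ stages.

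*Part 2.* A *calendar* is a sequence $\theta_1\le\dots\le\theta_t$ in $\{1,\dots,t\}$. Its $i$th step awards the highest remaining claim in $\succ_{\theta_i}$. Frege's method has $\theta_i=i$. A timetable has $\theta_i=\tau_\nu\ge i$ for $\tau_{\nu-1}<i\le\tau_\nu$.

Pass from the former calendar to the latter by changing the entries in the order $i=t,t-1,\dots,1$. All intermediate sequences are calendars. It thus suffices to show that postponing one step causes at most one exchange.

Consider an *early* and a *late* calendar that differ only at step $i$, where their times are $s<s'$. Let $U$ be the set of claims remaining before that step, and let $e$ be its highest member at time $s$. We show that after each step from $i$ on, one of the following holds:

- the two awarded sets are equal; or
- the early set is $S\cup\{e\}$ and the late set is $S\cup\{c\}$, where $e,c\notin S$, $c\in U$, and $c\succ_\theta e$ at the time $\theta$ of that step in the late calendar.

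This is true after step $i$, and equal sets stay equal. In the second case we have $e\succ_s c$ and $c\succ_\theta e$. By (1), the owner of $c$ is strictly stronger than the owner of $e$, so $c$ stays above $e$ at all times after $\theta$.

The next step has the same time in both calendars. Let $g$ be the highest claim outside $S\cup\{e,c\}$ at that time. There are three cases.

- If $g\succ c\succ e$, both calendars award $g$.
- If $c\succ g\succ e$, the early calendar awards $c$ and the late one awards $g$. Then $g\in U$ takes over the role of $c$.
- If $c\succ e\succ g$, the early calendar awards $c$ and the late one awards $e$. The sets become equal.

The invariant is preserved in each case. At the end, the sets are equal or differ by replacing $e$ with some $c\succ_t e$.

*Part 3.* Telescoping gives
$$\sum_j f(b_j+tp_j-a_j)=\sum_j f(b_j+tp_j)-\sum_{c\in a}\bigl(f(\operatorname{val}_t(c))-f(\operatorname{val}_t(c)-1)\bigr).$$
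Since $f(z)-f(z-1)$ is non-decreasing in $z$, an exchange cannot decrease the last sum. ∎

**Proof of Proposition 1.** We prove a criterion for both methods. For the original method, assume that $j$ has not won before round $t_0$, and number the rounds of the ensuing constant-cost process from 1.

As long as $j$ has paid nothing, every candidate with fewer votes has a strictly smaller score than $j$, because costs are non-negative. All winners before the first victory of $j$ are therefore at least as strong as $j$.

Suppose $j$ has not won before round $s$. By (1), the $s-1$ claims awarded so far are all above $(j,0)$ in $\succ_s$. So $j$ wins round $s$ exactly if no further claim is above $(j,0)$. Consequently,
$$r_j(t)\ge1\iff\text{for some }1\le s\le t,\text{ fewer than }s\text{ claims are above }(j,0)\text{ in }\succ_s.\tag{2}$$
For $b=0$, the $s$ highest claims in $\succ_s$ form the largest remainder apportionment. ∎

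## B Proofs of Section 4

For the original method, simulate up to the first round $t_0$ in which the scores sum to $mn$. This settles all instances with $t\le t_0$. Otherwise, record the victories before $t_0$ and renumber round $t_0$ as round 1. For both methods it now suffices to treat a constant-cost process.

In this process, *no score exceeds $m$ and every winning score is positive*. For the modified method, the scores sum to 1. The winning score is thus positive, all scores stay above $-1$, and hence all stay below $m$. For the original method, the scores sum to $m$. They are non-negative because a winner never pays more than the average.

Call a vector *attainable* if it is the outcome of a timetable for $t$ with at most $m$ stages. Let $W$ be the set of claims with value in $(0,m]$ at time $t$. It contains at most $m$ claims of each candidate. Number them $1,\dots,|W|$ from highest to lowest in $\succ_t$. The *weight* of a set of claims is the sum of the numbers of its members in $W$. The weight of a seat vector is an integer in $[0,m^4]$ and is computable in polynomial time.

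**Lemma B.1.** *Attainability is in NP, and $r(t)$ is the unique attainable vector of maximum weight. Moreover, $r(t)$ contains every claim of value above $m$ and no claim of value at most $0$, at time $t$.*

*Proof.* A certificate for $a$ lists the intermediate vectors $0=a^0\le a^1\le\dots\le a^\ell=a$, with $\ell\le m$. Their sums $\tau_\nu=\sum_ja_j^\nu$ must increase strictly to $t$. Stage $\nu$ is correct exactly if
$$(i,a_i^\nu-1)\succ_{\tau_\nu}(j,a_j^\nu)\quad\text{for all }j\text{ and all }i\text{ with }a_i^\nu>a_i^{\nu-1}.\tag{3}$$
These conditions can be checked in polynomial time.

The last assertion of the lemma follows from the bounds on scores and the fact that values increase with time. Now consider any set of claims with this property, and an exchange of $e$ for $c\succ_t e$. Then $0<\operatorname{val}_t(e)\le\operatorname{val}_t(c)\le m$. Both claims lie in $W$, so the exchange preserves the property and strictly lowers the weight. Parts 1 and 2 of Theorem 1 complete the proof. ∎

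**Proof of Theorem 2.** For Representation, guess $s$ in (2). The claims above $(j,0)$ can be counted with one rounding operation per candidate.

For Verification, $a=r(t)$ holds exactly if $a$ is attainable and no attainable vector is heavier. These are an NP condition and a coNP condition.

For Seats, find the maximum attainable weight $w$ by binary search, with $O(\log m)$ NP queries. Then ask whether some attainable vector of weight $w$ gives $j$ the required number of seats. By uniqueness, this is a question about $r(t)$.

For Winner, the case $t=1$ is immediate. Otherwise find the maximum weight for $t-1$. The winner is computable in polynomial time from $r(t-1)$, so each of the $O(\log m)$ bits of its index takes one further query. ∎

**Proof of Theorem 3.** By the last assertion of Lemma B.1, $r(t)$ belongs to an explicit list of at most $(m+1)^m$ vectors. We test each for attainability and return the heaviest attainable one.

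For the test, try every $\ell\le m$ and every choice of non-empty sets $J_1,\dots,J_\ell$ of candidates. Require $a_i^\nu>a_i^{\nu-1}$ for $i\in J_\nu$, and $a_i^\nu=a_i^{\nu-1}$ otherwise. After multiplication by $n$, the conditions (3) are linear inequalities with integer coefficients. We obtain at most $m2^{m^2}$ integer programs, each with at most $m^2$ variables.

Feasibility of an integer program with $d$ variables can be decided in time $d^{O(d)}$ times a polynomial in its length (Kannan, 1987). This gives the stated bound. The winner is read off from $r(t)-r(t-1)$. ∎

## C Proofs of Section 5

We need two technical lemmas. The first encodes a graph in periodic functions, and the second encodes these functions in an electorate.

A *clock* is a list of integer triples $(d_i,o_i,o_i')$, $i=1,\dots,h$, each consisting of a period $d_i\ge1$ and two offsets, such that
$$0\le o_i\le o_i'\le d_i,\qquad\sum_i\frac1{d_i}=1,\qquad\sum_i\frac{o_i'-o_i}{d_i}\le\frac18.$$
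Let $D=\max_i d_i$, so that $h\le D$, and let $\Lambda=\operatorname{lcm}(d_1,\dots,d_h)$. For $u\in\mathbb Z$ put
$$\Phi(u)=u-\sum_{i=1}^h\left\lceil\frac{u-o_i}{d_i}\right\rceil,\qquad\Phi'(u)=u-\sum_{i=1}^h\left\lceil\frac{u-o_i'}{d_i}\right\rceil.$$
Both functions have period $\Lambda$. Let $\mu$ and $\mu'$ be their maxima. Since $\Phi(0)\ge0$ and $\Phi\le\Phi'\le h$, we have $0\le\mu\le\mu'\le h$.

We write $\alpha(G)$ for the independence number of a graph $G$.

**Lemma C.1.** *Given a graph $G=(V,E)$ and $v^*\in V$, one can construct in polynomial time two clocks, each with polynomially bounded $D$ and with $h\ge|V|+|E|$, such that:*

1. *for the first, $\mu=|E|+\alpha(G-v^*)$ and $\mu'=|E|+\alpha(G)$;*
2. *for the second, $\mu=|E|+\alpha(G)$ and $\mu'=|E|+|V|$, and $\Phi'$ is maximal only at multiples of $\Lambda$.*

*Proof.* Let $M=|V|+|E|$. Assign the first $|V|$ primes exceeding $8M$ to the vertices, writing $P_v$ for the prime of $v$. For an edge $e=\{v,w\}$, put $P_e=P_vP_w$. All these numbers are polynomially bounded.

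Each $g\in V\cup E$ contributes $P_g$ entries of period $MP_g$. Thus $\sum_i1/d_i=1$ and $\Lambda=M\prod_vP_v$.

The offsets depend on a set $H\subseteq V\cup E$. Let $\xi_g=P_g-1+[g\in H]$. The offsets belonging to $g$ are $M$ times
$$0,1,\dots,P_g-2,\xi_g\quad\text{if }g\in V,\qquad\qquad1,2,\dots,P_g-1,\xi_g\quad\text{if }g\in E.$$
Any two sets $H\subseteq H'$ give offsets $o,o'$ that form a clock, because $\sum_g1/P_g\le1/8$.

Let $\Phi_H$ be the function given by the offsets for $H$. For integers $k$ and $P\ge2$,
$$\sum_{r=0}^{P-1}\left\lceil\frac{k-r}P\right\rceil=k,\qquad\left\lceil\frac{k-P+1}P\right\rceil-\left\lceil\frac{k-P}P\right\rceil=[P\mid k].$$
At $u=Mk$, the ceilings of a vertex $v$ therefore sum to $k-[v\in H][P_v\mid k]$. Those of an edge $e$ sum to $k-1+[e\notin H][P_e\mid k]$. With $I=\{v:P_v\mid k\}$ we get
$$\Phi_H(Mk)=|E|+|I\cap H|-|\{e\in E\setminus H:e\subseteq I\}|.$$
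Every set $I\subseteq V$ occurs for some $k$. For $M(k-1)<u<Mk$, all ceilings are the same as at $Mk$, so $\Phi_H(u)<\Phi_H(Mk)$.

The maximum of $|I|$ minus the number of edges inside $I$ is $\alpha(G)$, since deleting one endpoint of each such edge leaves an independent set. Hence $\max\Phi_V=|E|+\alpha(G)$.

For $H=V\setminus\{v^*\}$, including $v^*$ in $I$ never helps, so the maximum is $|E|+\alpha(G-v^*)$. For $H=V\cup E$, the maximum is $|E|+|V|$ and requires $I=V$, that is, $\Lambda\mid u$.

Take $(H,H')=(V\setminus\{v^*\},V)$ for the first clock and $(H,H')=(V,V\cup E)$ for the second. ∎

**Lemma C.2.** *Fix either method. Given a clock, one can compute in time polynomial in $D$ integers $Z\ge0$ and $T<T'$, and a fixed electorate with candidates*
$$x_1,\dots,x_{Z+h},\quad y_1,\dots,y_h,\quad0,1,\dots,h$$
*in this tie-breaking order, such that:*

1. *$r_{x_k}(T)\ge1$ if and only if $k\le Z+\mu$;*
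2. *$r_{y_k}(T')\ge2$ if and only if $k\le\mu'-\mu$;*
3. *if $\mu<\mu'$ and $\Phi'$ is maximal only at multiples of $\Lambda$, one can also compute, in time polynomial in $D$, a round $t^*$ and the numbers $r_0(t^*),\dots,r_h(t^*)$, where*
$$\mathit{repr}(t^*)=y_{\mu'-\mu},\qquad r_{x_k}(t^*)=[k\le Z+\mu],\qquad r_{y_k}(t^*)=1+[k\le\mu'-\mu].$$

*Proof.* **Step 1: the electorate.** Put
$$L=48D,\qquad z_i=\left\lceil\frac{L(o_i'-o_i)}{d_i}\right\rceil\quad(1\le i\le h),\qquad Z=\sum_{i=1}^hz_i\le\frac L8+h.$$
There are $m=Z+3h+1$ candidates. Let $B=0$ for the modified method and $B=m-1$ for the original method. Set $z_0=B+h\le L/8+5h$.

With the conventions $d_0=1$ and $o_0=o_0'=0$, define
$$\psi_i=z_i+\frac{o_i}{d_i}+\frac1L\qquad(0\le i\le h).$$
Then $\psi_i+1\le L$. For an integer $K\ge2$, fixed below, let
$$N=K\Lambda,\qquad T=NL^2,\qquad T'=T+T/L,$$
and define the rates
$$q_{x_k}=0,\qquad q_{y_k}=\frac1T,\qquad q_0=1-\frac1K-\frac{\psi_0}T,\qquad q_i=\frac1{Kd_i}-\frac{\psi_i}T\quad(1\le i\le h).$$
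For $0\le i\le h$ we have $q_i\ge(L^2-\psi_i)/T\ge1/T$. The sum of all rates is $1-(\sum_{i=0}^h\psi_i-h)/T$, which is less than 1 because $\psi_0>h$.

Let $\varepsilon=(1-\sum_jq_j)/m>0$, and give every candidate $j$ the vote share $p_j=q_j+\varepsilon$. With $n=m\Lambda LT=mK\Lambda^2L^3$ voters, all vote counts $np_j$ are positive integers.

Choose the least $K$ with $K>4(m\lceil\log_2(mn)\rceil+1)$. The numbers $m$, $L$ and $\log\Lambda$ are independent of $K$ and polynomial in $D$. Hence $K$ is polynomial in $D$, and the construction takes polynomial time.

**Step 2: reduction to a constant cost.** We claim that, from round 1 on, the winners are those of the constant-cost process with $b_0=B$ and all other balances zero. For the modified method this is the definition.

For the original method, note that $1-p_0\le2/K$, and that $t_0<K/4$ by Lemma 1. Up to round $t_0$, the candidates other than $0$ thus collect fewer than $n/2$ votes together. Since the total score is at least $n$, candidate $0$ wins all these rounds. The same holds in the constant-cost process, whose normalised scores sum to $m$.

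In round $t_0$, both processes give each $j\ne0$ the normalised score $t_0p_j$, and both have normalised total $m$. They therefore coincide from then on.

**Step 3: counting due claims.** Subtracting $\varepsilon s$ from all values at time $s$ does not change their order. The *reduced value* of $(j,k)$ is then $b_j+sq_j-k$. Let
$$\lambda(s)=\max\{0,\ s/T-1\}.$$
Call a claim *regular* if it belongs to one of $0,\dots,h$ or is of the form $(y_k,0)$. A regular claim is *due* at time $s\ge1$ if its reduced value exceeds $\lambda(s)$. Three facts follow directly:

- A due claim remains due, since its rate is at least $1/T$.
- The claims $(y_k,0)$ are always due.
- Every non-regular claim has reduced value at most $\lambda(s)$.

The number of due claims at time $s$, awarded or not, is
$$h+B+\sum_{i=0}^h\lceil sq_i-\lambda(s)\rceil=s-F(s),$$
where
$$F(s)=\left\lfloor\frac sK+\varphi_0(s)\right\rfloor-z_0-\sum_{i=1}^h\left\lceil\frac s{Kd_i}-\varphi_i(s)\right\rceil,\qquad\varphi_i(s)=\frac{\psi_is}T+\lambda(s).$$
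Each $\varphi_i$ is non-decreasing, and over $N$ rounds it grows by at most $N(\psi_i+1)/T\le1/L$.

**Step 4: the records of $F$.** Put $R(t)=\max\{0,F(1),\dots,F(t)\}$ and $R(0)=0$. We show that
$$R(T)=Z+\mu,\qquad R(T')=Z+\mu'.\tag{4}$$
For $0\le i\le h$ we have
$$\frac1L\le\varphi_i(T)-z_i-\frac{o_i}{d_i}\le\frac1{3d_i},\qquad\frac1L\le\varphi_i(T')-z_i-\frac{o_i'}{d_i}\le\frac1{3d_i}.\tag{5}$$
Indeed, the first difference equals $1/L$. For the second, use $\varphi_i(T')=\psi_i+(\psi_i+1)/L$. If $i\ge1$, then $z_i/L$ exceeds $(o_i'-o_i)/d_i$ by an amount in $[0,1/L)$, so the difference lies in $[2/L,5/L]$. If $i=0$, it equals $(z_0+2+1/L)/L$, which lies between $2/L$ and $1/8+8h/L<1/3$.

For the upper bound in (4), let $s\le T$ and $u=\lfloor s/K+1/3\rfloor$. By (5) and monotonicity, $\lfloor s/K+\varphi_0(s)\rfloor-z_0\le u$. Since $s/K\ge u-1/3$, we also have, for $i\ge1$,
$$\left\lceil\frac s{Kd_i}-\varphi_i(s)\right\rceil\ge\left\lceil\frac{u-o_i-2/3}{d_i}\right\rceil-z_i=\left\lceil\frac{u-o_i}{d_i}\right\rceil-z_i.$$
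Thus $F(s)\le Z+\Phi(u)$.

For the lower bound, let $s=Ku\in(T-N,T]$ with $u$ an integer. By (5) and the growth bound, $\varphi_i(s)\ge z_i+o_i/d_i$ for all $i$. Hence $F(s)\ge Z+\Phi(u)$. These $u$ cover a full period of $\Phi$, which proves the first equality in (4).

The same argument with $T'$ and $o'$ proves the second equality. It also gives
$$F(s)\le Z+\Phi'(\lfloor s/K+1/3\rfloor)\qquad(1\le s\le T').\tag{6}$$

**Step 5: free rounds.** Call round $s$ *free* if all claims due at time $s$ were awarded before it. We count free rounds as one counts the idle times of a queue. By induction on $s\le T'$, we prove the following.

- Exactly $R(s)$ of the first $s$ rounds are free.
- Every other round awards a due claim.
- The free rounds up to $T$ award $(x_1,0),(x_2,0),\dots$ in this order.
- The free rounds after $T$ award $(y_1,1),(y_2,1),\dots$ in this order.

Before round $s$, exactly $s-1-R(s-1)$ regular claims have been awarded, and all of them are still due. The number of unawarded due claims is therefore
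$$R(s-1)+1-F(s)\ge0.$$
If it is positive, then $R(s)=R(s-1)$. The highest remaining claim has reduced value above $\lambda(s)$, so it is a due claim.

If it is zero, the round is free and $R(s)=R(s-1)+1$. All remaining claims have reduced value at most $\lambda(s)$.

For $s\le T$, (4) gives $R(s)\le Z+h$. So the claim $(x_{R(s)},0)$ exists and is unawarded. It has reduced value $0=\lambda(s)$ and is the first such remaining claim in the tie-breaking order.

For $s>T$, put $k=R(s)-R(T)$, so that $1\le k\le\mu'-\mu\le h$. The unawarded claim $(y_k,1)$ has reduced value $\lambda(s)>0$. All claims of the $x$-candidates are lower, and so are the remaining claims of $y_1,\dots,y_{k-1}$. Hence $(y_k,1)$ is awarded.

This completes the induction. Assertions 1 and 2 now follow from (4).

**Step 6: the last free round.** Under the assumptions of assertion 3, the number $\mu'=\Phi'(0)$ is computable. Let $t^*$ be the least $s\ge1$ with $F(s)\ge Z+\mu'$. By (4), $T<t^*\le T'$.

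By (6), $\lfloor t^*/K+1/3\rfloor$ is a multiple of $\Lambda$. So $t^*$ lies in one of $K$ known residue classes modulo $N$. Moreover $F(s+N)\ge F(s)$, because $\sum_{i=1}^h\Lambda/d_i=\Lambda$ and the $\varphi_i$ are non-decreasing. A binary search in each of the $K$ classes therefore finds $t^*$ in polynomial time.

Round $t^*$ is free round number $Z+\mu'$. Step 5 gives its winner and the stated seat numbers of the $x_k$ and $y_k$. At that time the awarded regular claims are exactly the due ones. Hence $r_i(t^*)=b_i+\lceil t^*q_i-\lambda(t^*)\rceil$ for $0\le i\le h$. ∎

**Proof of Theorem 4.** Membership is Theorem 2. For hardness we use four known results. Those originally stated for cliques transfer by complementing the graph.

- Deciding $\alpha(G)\ge k$ is NP-complete (Karp, 1972).
- Deciding $\alpha(G)=k$ is DP-complete (Papadimitriou and Yannakakis, 1984).
- Deciding whether a given vertex lies in some minimum vertex cover is $\Theta_2^p$-complete (Hemaspaandra, Spakowski and Vogel, 2005).
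- Computing $\alpha(G)$ is $\mathrm{FP}^{\mathrm{NP}[\log]}$-complete under metric reductions (Krentel, 1988).

We may assume that $G$ has an edge and that $1\le k<|V|$, since the other instances are trivial.

*Seats.* Apply Lemma C.2 to the first clock of Lemma C.1. Then $r_{y_1}(T')\ge2$ if and only if $\alpha(G-v^*)<\alpha(G)$. This says that $v^*$ lies in every maximum independent set, that is, in no minimum vertex cover. As $\Theta_2^p$ is closed under complement, hardness follows.

For the other three problems, apply Lemma C.2 to the second clock. Since $G$ has an edge, $\mu<\mu'$, so all three assertions of that lemma are available.

*Representation.* Candidate $x_{Z+|E|+k}$ wins by round $T$ if and only if $\alpha(G)\ge k$.

*Verification.* Form the seat vector of assertion 3 with $|E|+k$ in place of $\mu$. It is computable in polynomial time, and it equals $r(t^*)$ if and only if $\alpha(G)=k$.

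*Winner.* We have $\mathit{repr}(t^*)=y_{|V|-\alpha(G)}$, so the winner determines $\alpha(G)$. This also shows that deciding whether a given candidate wins a given round is DP-hard. ∎
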